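# Every Witness Counts: Lower Bounds for Inter-Thread Predicate Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *inter-thread predicate* relates one thread to all others. When it is false, it asserts that some other thread, a *witness*, exists. Witnesses determine the cost of the parametric abstraction of Kaiser, Kroening and Wahl: with $k$ inter-thread predicates, its template is computed from $4k+2$ threads. Since additional threads never disable a step of an asynchronous program, one may hope that safety proofs can do without witnesses. We show that they cannot. For every $k\ge2$ we give an asynchronous integer program that the method proves safe with $k$ inter-thread predicates and that, without auxiliary variables, has no proof with $k-1$. This holds even for arbitrary relations as predicates, supplemented by any finite number of single-thread predicates and universally quantified assertions. In particular, the method proves programs that have no Ashcroft invariant of any width. We also show that $4k+2$ is exact in the worst case: with one thread fewer, the method is unsound. Finally, we give a program that existential abstraction proves with one inter-thread predicate, but whose parametric abstraction is unsafe for every choice of predicates.

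## 1 Introduction

This paper concerns safety proofs for programs in which an unbounded number of identical threads communicate through shared variables. Kaiser, Kroening and Wahl [8] verify such programs by predicate abstraction with *inter-thread predicates*, such as "my ticket differs from that of every other thread". Their method forms the existential abstraction of the program, extracts from it a template that any number of threads can run, and makes the template monotone, so that safety becomes decidable. With $k$ inter-thread predicates, the template can be read off the instance with $4k+2$ threads. Other predicates do not enter this *saturation bound*.

Where does the term $4k$ come from? A template transition describes two threads, before and after a step. In each of these four positions, each false inter-thread predicate needs a witness.

There is reason to suspect that this effort is wasted. In an asynchronous program, additional threads only add behavior. The states obtained from reachable ones by deleting threads therefore form an inductive invariant, and this invariant never requires a thread to be present. Established proof rules accordingly quantify over threads only universally [2, 6]. Three improvements of the method suggest themselves:

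- **fewer predicates:** trade inter-thread predicates for single-thread ones, or for universal assertions over many threads;
- **fewer threads:** build the template from fewer than $4k+2$ threads;
- **no loss in the template:** recover the proofs of the existential abstraction by adding predicates, or by letting the template refer to more passive threads.

We rule out all three.

Our main result concerns the program $\mathcal C_k$ of Figure 1. For every $k\ge2$, the least number of inter-thread predicates that prove it safe is exactly $k$ (Theorem 2). The upper bound uses the method of [8] unchanged. The lower bound allows arbitrary relations as predicates, grants single-thread predicates and universal assertions for free, and lets the proof count the threads that satisfy each combination of predicates. It follows that already $\mathcal C_2$ has no thread-modular proof at any level of the hierarchy of [6].

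Second, for every $k\ge1$ there are an unsafe finite-state program and a predicate set with $k$ inter-thread predicates on which the method answers "safe" if the template is built from at most $4k+1$ threads (Theorem 8).

Third, there is a program that existential abstraction proves for all thread counts, but that no template quantifying universally over the non-executing threads can prove, whatever the predicates (Theorem 10).

Throughout, programs are verified as given, without added auxiliary variables. Proofs are collected in the appendix.

```
shared  t = 0, r = 0 : natural;   f = false
local   x = 0, y = 0 : natural;   i = 0 : {0,...,k-1};   pc = idle

refuse: idle, r = 0           ->  t := t+1;  f := false
grant:  idle, r = 0           ->  t := t+1;  f := true;
                                  (x,i,y) := (0,0,t);  pc := busy
post:   idle, r = 0           ->  choose (x,i,y) such that
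                                    (f and y = t) or (not f and x < t <= x+i);
                                  pc := busy
show:   busy, i = 0           ->  r := y
use:    busy, i > 0, r = x+i  ->  i := i-1
fail:   busy, i = 0, y = 0    ->  pc := err
```

**Figure 1.** The clause program $\mathcal C_k$. Commands are atomic, and their assignments run from left to right. Each ticket $t=1,2,\dots$ is granted or refused. A busy thread holds the Horn clause "if tickets $x+1,\dots,x+i$ are granted, so is ticket $y$". A clause may be posted when the latest decision makes it true. The commands `show` and `use` perform unit resolution. The safety property is that ticket 0 is never derived.

## 2 Predicates, Witnesses and Abstractions

We recall the setting of [8], with a wider predicate language that makes the lower bounds stronger.

### 2.1 Programs and Predicates

An *asynchronous program* $\mathcal P$ has shared states $s$, local states $l$, and a step relation $(s,l)\to(s',l')$. A local state includes one of finitely many locations, among them $\mathtt{err}$. Our programs have one initial shared state and one initial local state $\iota$.

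For $n\ge2$, the states of $\mathcal P^n$ are the tuples $v=(s;l_1,\dots,l_n)$. In a step, one *active* thread $a$ updates $(s,l_a)$, and the *passive* threads keep their local states. An *error state* has a thread at $\mathtt{err}$. A state is *doomed* if an error state can be reached from it. A program is *safe* if no error state is reachable for any $n$.

**Definition 1.** A *thread predicate of arity* $d\ge0$ is an arbitrary relation $Q$ on a shared state and $d+1$ local states. It holds at thread $a$ if $Q(s,l_a,l_{p_1},\dots,l_{p_d})$ for all distinct $p_1,\dots,p_d\ne a$.

A *global predicate of arity* $d$ is an arbitrary relation $Q$ on a shared state and $d$ local states. It holds, at every thread, if $Q(s,l_{p_1},\dots,l_{p_d})$ for all distinct $p_1,\dots,p_d$.

In both cases a falsifying tuple is a *witness*. A *predicate set* is a finite set of predicates. Its *weight* is the sum of the arities of its thread predicates.

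A predicate set is *standard* if it contains only thread predicates of arity 0 and 1. Arity 0 covers the shared and single-thread predicates of [8]. Arity 1 gives the inter-thread predicates, in which we mark the other thread's variables by a subscript $P$. The weight of a standard set is thus its number of inter-thread predicates.

A *safe Ashcroft invariant of width* $d$ is a global predicate of arity $d$ that, for all $n\ge d$, holds initially, is preserved by steps, and fails in error states.

### 2.2 Three Abstractions

The *type* of a thread consists of its location and the truth values of all predicates at it. We write $\alpha(v)$ for the vector of the types of the threads of $v$.

**Existential abstraction.** The system $\hat{\mathcal P}^n$ starts in the image of the initial state. It has a step $\alpha(v)\to\alpha(v')$ for every step $v\to v'$ of $\mathcal P^n$, reachable or not. If a reachable state and a doomed state have the same image, then $\hat{\mathcal P}^n$ is unsafe.

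**Parametric abstraction.** For a standard predicate set and $b\ge2$, the template $\tilde{\mathcal P}(b)$ consists of the quadruples
$$(\alpha(v)_1,\ \alpha(v)_2,\ \alpha(v')_1,\ \alpha(v')_2),$$
where $v\to v'$ ranges over all steps of thread 1 in $\mathcal P^b$. We say that such a step *realizes* the quadruple.

Any number of threads can run the template. Each starts with the type that threads have in the initial state of $\mathcal P^b$. An active thread may move from $\beta$ to $\beta'$ if every passive thread simultaneously moves from its type $\gamma$ to some $\gamma'$ such that $(\beta,\gamma,\beta',\gamma')$ is in the template.

With $k$ inter-thread predicates, $\tilde{\mathcal P}(b)$ is the same for all $b\ge4k+2$ [8, Theorem 3]. This template is the *parametric abstraction* $\tilde{\mathcal P}$. For $n\ge4k+2$ it allows every step of $\hat{\mathcal P}^n$, with the same active thread [8, Lemma 2].

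**Monotone closure.** Suppose that $\beta\to\beta'$ is the active part of some quadruple. A passive thread that has no matching quadruple blocks this move. In the *monotone closure* [8, Definition 10], such a thread goes to a fresh sink location instead. It stays there and never becomes active.

Theorem 11 of [8] states that the closure is safe exactly when the template is. We do not use this statement, which fails on a small example (Appendix G). Our claims about the closure are proved directly.

## 3 A Strict Hierarchy of Inter-Thread Predicates

**Theorem 2.** *Let $k\ge2$.*

1. *There is a standard predicate set with $k$ inter-thread predicates for which the existential abstraction of $\mathcal C_k$, the parametric abstraction and its monotone closure are safe for all thread counts.*
2. *For every predicate set of weight at most $k-1$ and all sufficiently large $n$, some reachable state and some doomed state of $\mathcal C_k^n$ have the same image under $\alpha$.*

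A safe Ashcroft invariant would be a predicate set of weight 0 that holds in all reachable states and fails in all doomed ones. We therefore obtain:

**Corollary 3.** *Let $k\ge2$. For each of the three abstractions, the least number of inter-thread predicates that prove $\mathcal C_k$ safe is $k$. The program has no safe Ashcroft invariant of any width.*

The programs $\mathcal C_k$ differ in a single constant. With that constant written in binary, the required number of inter-thread predicates is exponential in the program size. In the rest of this section we put $h=k-1$.

### 3.1 A Proof with $k$ Predicates

We call $y$ the *head* of a busy thread and $B=\{x+1,\dots,x+i\}$ its *body*. A busy thread with $i=0$ is a *fact*. In a given state, let $F$ be the set of positive heads of facts. The idea of the proof is that $F$ is a model of all clauses. A thread is *good* if one of the following holds:

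- **(G1)** it is idle, $F\subseteq\{1,\dots,t\}$, and $f\Leftrightarrow t\in F$;
- **(G2)** it is a fact and $y>0$;
- **(G3)** it is busy with $i>0$, and
  - (a) if $r\in B$ then $r\in F$, and
  - (b) $y\in F$, or some $z\in B$ satisfies $z\le t$ and $z\notin F$.

**Lemma 4.** *In a step of $\mathcal C_k^n$ whose active thread is good, every good thread remains good.*

The lemma assumes nothing about the other threads. This matters, because the witnesses in a step that realizes a quadruple need not be good.

No variable stores $F$, so a thread can learn about $F$ only through witnesses. For $0\le j\le h$ we use the inter-thread predicate
$$Q_j\ ::\ \neg\,(\mathtt{pc}_P=\mathtt{busy}\ \wedge\ i_P=0\ \wedge\ y_P>0\ \wedge\ \theta_j),$$
where $\theta_j$ depends on the thread's own location:

| | $\theta_0$ | $\theta_j$ for $1\le j\le h$ |
|---|---|---|
| idle | $y_P>t$ | $y_P=t$ |
| otherwise | $y_P=y$ | $y_P=x+j$ |

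We add the arity-0 predicates $f$, $y>0$ and, for $1\le j\le h$, the predicates $i=j$, $r=x+j$ and $x+j\le t$. The type of a thread then determines whether it is good, and part 1 of Theorem 2 follows from Lemma 4.

### 3.2 No Proof with $k-1$ Predicates

Fix a predicate set of weight at most $h$, and a number $d\ge k$ that bounds all its arities.

We shall hide a long derivation of ticket 0 in an otherwise reachable state. The derivation is too long for global predicates to see. It contains clauses that $F$ falsifies. To detect this, a thread holding such a clause needs $h$ witnesses for the body, and one more predicate to see that the head is absent.

A *name* is a positive integer $c$. It stands for the block of tickets $hc+1,\dots,hc+h$. For names $c<e$ and $1\le j\le h$, the *items* are the following busy local states, written as $(x,i,y)$:
$$\mathrm{fact}(c,j)=(0,0,hc+j),\qquad \mathrm{rule}(c,e,j)=(hc,h,he+j),\qquad \mathrm{goal}(c)=(hc,h,0).$$

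**Definition 5.** A *gadget* is a finite set $X$ of items. A name $c$ is *full* in $X$ if $\mathrm{fact}(c,j)\in X$ for all $j$. The gadget is

- *closed* if, for every full $c$, we have $\mathrm{goal}(c)\notin X$, and $\mathrm{rule}(c,e,j)\in X$ implies $\mathrm{fact}(e,j)\in X$;
- *extendable* if it can be made closed by adding facts on names that occur in it;
- *locally extendable* if all its subsets of at most $d$ items are extendable.

A *copy* of a gadget is its image under a strictly increasing renaming. The *sum* $X+Y$ is the union of a copy of $X$ and a copy of $Y$ whose names are all larger. Copies and sums preserve each of the three properties. A subset of a closed gadget is extendable: add those facts of the closed gadget whose names occur in the subset.

Let $s_c$ be the shared state with $t=hc+1$, $r=0$ and $f$ false. A state *represents* $X$ if

- its shared part is $s_c$ for some $c$ above all names of $X$,
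- its set of local states is $X\cup\{\iota\}$, and
- each of these local states is held by at least $d+1$ threads.

The derivation to be hidden is
$$D=\{\mathrm{fact}(1,j):1\le j\le h\}\ \cup\ \{\mathrm{rule}(c,c+1,j):1\le c\le d,\ 1\le j\le h\}\ \cup\ \{\mathrm{goal}(d+1)\}.$$

**Lemma 6.**

1. *Every state that represents a closed gadget is reachable.*
2. *Every gadget with at most $h$ items is closed.*
3. *$D$ is locally extendable, and every state that contains the items of a copy of $D$ is doomed.*

Arbitrary predicates may depend on the numerical values of names. We remove this dependence with Ramsey's theorem [10]: if the $q$-element subsets of an infinite set are finitely colored, then all $q$-element subsets of some infinite subset have the same color.

For each $q\le2d+2$, color $\{c_1<\dots<c_q<c\}$ by the truth table of all predicates, taken on $s_c$ and on all lists of arguments that are $\iota$ or items over $c_1,\dots,c_q$. Names are identified by their indices in this table. Applying the theorem for each $q$ in turn gives an infinite set $M$, within which increasing renamings preserve all these truth values. From now on we place all gadgets, and the index $c$ of $s_c$, in $M$.

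Consider a state that represents $X$, and a thread in local state $a\in X\cup\{\iota\}$. A predicate fails at this thread exactly if some tuple over $X\cup\{\iota\}$, with repetitions allowed, falsifies it. We can therefore speak of the *type of $a$ in $X$*. It depends neither on the multiplicities nor on the copy chosen. A predicate that fails at $a$ in $X$ also fails at $a$ in every superset of $X$.

Up to copies, there are finitely many extendable gadgets with at most $d$ items. Choose a closed extension of each, and let the *frame* $K$ be the sum of these extensions. Then $K$ is closed and contains a copy of each such gadget. Placed between two frames, gadgets cannot observe one another:

**Lemma 7.** *Let $X_1,\dots,X_m$ be locally extendable, and let $Y=K+X_1+\dots+X_m+K$.*

1. *An item of $X_\ell$ has the same type in $Y$ as in $K+X_\ell+K$.*
2. *The local state $\iota$ and the items of the two frames have the same types in $Y$ as in $K+K$.*

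To prove part 2 of Theorem 2, it now suffices to find, for each item of $D$ separately, a closed gadget in which it has the same type. Appendix D builds this gadget from the item and its witnesses.

## 4 The Saturation Bound Is Exact

Section 3 shows that the number $k$ in $4k+2$ cannot be reduced by a better choice of predicates. Could the constants be reduced? It would be enough for a smaller template to preserve errors, and the closure might compensate for missing transitions. This is not the case.

**Theorem 8.** *For every $k\ge1$ there are an unsafe finite-state asynchronous program $\mathcal S_k$ and a standard predicate set with $k$ inter-thread predicates such that, for all $2\le b\le4k+1$, the template $\tilde{\mathcal S}_k(b)$ and its monotone closure are safe for all thread counts.*

Let $N=4k+2$. The program hands out $N$ roles and then calls them in the order $2,1,2,3,\dots,N$.

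```
shared  s = 0 : {0,...,2N+1}          local  l = 0 : {0,...,N}

join:  l = 0, s < N                              ->  s := s+1;  l := s
call:  (s = N and l = 2) or (l > 0 and s = N+l)  ->  s := s+1
fail:  s = 2N+1                                  ->  pc := err
```

The predicates are $s=c$ and $l=c$ for all values $c$, together with
$$Q_j\ ::\ l_P\ne l+2(s-N)+4(j-1)\qquad(1\le j\le k).$$

When role 1 is called, roles 1 and 2 have $4k$ different witnesses between them. The calls of role 2 immediately before and after this step prevent the abstraction from assigning that role a wrong type, which could need fewer witnesses. The later calls prevent the closure from discarding any witness.

## 5 What No Template Can Prove

A template constrains all passive threads by a universal condition. It has no direct way to say that at least one of them changes its type. We show that this can lose a proof for good, even if the template relates many passive threads at once.

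**Definition 9.** A *template with $\rho$ passive references* has a set $T$ of $(\rho+1)$-tuples of pairs of types. It allows a step $A\to A'$ between type vectors, with active thread $a$, if
$$\big((A_a,A'_a),(A_{p_1},A'_{p_1}),\dots,(A_{p_\rho},A'_{p_\rho})\big)\in T$$
for all distinct $p_1,\dots,p_\rho\ne a$. It *covers* $\hat{\mathcal P}^n$ if it admits the initial state of $\hat{\mathcal P}^n$ and allows every step of $\hat{\mathcal P}^n$ with the same active thread.

The parametric abstraction is the case $\rho=1$.

The following program $\mathcal A$ models cumulative acknowledgments. Busy threads carry consecutive segments $[x,y)$ of a stream. Once a segment has been dropped, the acknowledgment pointer $r$ must never reach the send pointer $t$.

```
shared  t = 0, r = 0 : natural;   lost = false
local   x = 0, y = 0 : natural;   pc = idle

send:  idle               ->  x := t;  choose y > t;  t := y;  pc := busy
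drop:  busy, not lost     ->  lost := true;  (x,y) := (0,0);  pc := idle
ack:   busy, lost, r = x  ->  r := y
fail:  lost, r = t        ->  pc := err
```

**Theorem 10.**

1. *There is a standard predicate set with one inter-thread predicate for which $\hat{\mathcal A}^n$ is safe for all $n$.*
2. *For every predicate set, every $\rho\ge1$ and all sufficiently large $n$, every template with $\rho$ passive references that covers $\hat{\mathcal A}^n$ is unsafe on $n$ threads.*

*In particular, the parametric abstraction of $\mathcal A$ is unsafe for every standard predicate set.*

The existential abstraction knows that a dropped segment leaves a gap. When the stream is long, only the threads near the gap can notice it. A template lets each of them behave like a distant thread, and the gap disappears in the step that creates it.

## 6 Comparison with Related Work

The closest work is [8]; see also Kaiser's thesis [7]. Appendix A of [8] argues that the ticket lock cannot be proved with single-thread predicates alone. Earlier, Donaldson et al. [4] showed the need for predicates that mix shared and local variables. These results separate classes of predicates. Theorem 2 separates $k-1$ from $k$ inter-thread predicates for every $k\ge2$, and does so in the presence of universal assertions of arbitrary width.

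Selecting one witness for each false predicate is the idea behind the saturation bound of [8]. We reuse it in Appendix D to prove a lower bound. The contribution of Theorem 8 is the exact constant and the unsoundness below it. We claim no priority for the observation that the bound must grow with $k$. The monotone closure descends from monotonic abstraction [1].

Hoenicke, Majumdar and Podelski [6] show that thread-modular proofs form a strict hierarchy whose levels correspond to the widths of Ashcroft invariants. They also give a program without any such invariant, whose natural proof compares a shared integer with a number of threads. Farzan, Klumpp and Podelski [5] extend the reach of Ashcroft invariants by commutativity. The existence of programs outside the hierarchy is thus known. What Corollary 3 adds is that such a program can be proved by finite predicate abstraction followed by a coverability check, and that a second strict hierarchy lies beyond the first.

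Karbyshev et al. [9] prove the absence of universal invariants by exhibiting error traces along which elements may be deleted. Deleting threads never produces an error in a safe asynchronous program, so our lower bound needs a different argument.

Three ideas come from logic and complexity theory. Reducing arbitrary relations to order comparisons by Ramsey's theorem is classical; see, for example, Yao [12]. The gap in a successor chain, on which $\mathcal A$ is based, is the device in Tait's counterexample to the Łoś–Tarski theorem on finite structures [11]. Ordered sums with padding are a standard tool, used by Dawar and Sankaran [3] in their strengthening of Tait's result.

## 7 Concluding Remarks

Asynchronous programs are monotone, and yet their safety proofs can depend on the presence of threads. Each further inter-thread predicate proves further programs, and in the worst case it costs exactly four threads in the construction of the template.

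The results have limits. Theorems 2 and 10 use unbounded data, as they must: over finite data, predicates of arity 0 can record the whole state. They also exclude auxiliary variables. Theorem 8 concerns a given predicate set, and does not say that all predicate sets for its program saturate late. Finally, Theorem 10 leaves open how much can be recovered by templates that also quantify existentially over passive threads.

# Supplemental Material

## A Proof of Lemma 4

We distinguish the command that is executed.

**`refuse` and `grant`.** The active thread satisfies (G1), so $F\subseteq\{1,\dots,t\}$ before the step. The step increments $t$, and it adds the new value of $t$ to $F$ exactly if it sets $f$. Hence (G1) holds afterwards for all idle threads. A newly created fact has a positive head. Condition (a) is preserved because $F$ only grows. Condition (b) is preserved because, in addition, no ticket up to the old value of $t$ is added.

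The remaining commands leave $t$ and $f$ unchanged. We check that they also leave $F$ unchanged, that any new value of $r$ lies in $F$, and that the active thread stays good. Good passive threads then stay good as well.

**`post`.** If the chosen $i$ is 0, then $x<t\le x+i$ is impossible, so $f$ holds and $y=t$. By (G1), $y\in F$. Thus $F$ is unchanged and (G2) holds. If $i>0$, then (a) holds because $r=0\notin B$. By (G1), either $y=t\in F$, or $t\in B$ and $t\notin F$. This gives (b).

**`show`.** By (G2), the new value $y$ of $r$ lies in $F$. Nothing else changes.

**`use`.** The ticket $r=x+i$ that leaves the body lies in $F$, by (a). So it is not the ticket $z$ of (b), and both conditions persist. If the body becomes empty, (b) gives $y\in F$. Then (G2) holds and $F$ is unchanged.

**`fail`.** This command is disabled by (G2). ∎

## B Proof of Lemma 6

**Part 1.** Let the state represent the closed gadget $X$ and have shared part $s_c$. Starting from the initial state, we decide the tickets $z=1,\dots,hc+1$ in order. If $z$ is the head of a fact of $X$, one of the threads that are to hold this fact executes `grant`. Otherwise a thread that is to remain idle executes `refuse`. The last ticket exceeds all heads and is refused, so the final shared state is $s_c$.

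Every other thread that is to hold an item executes `post` along the way.

- If the head of its item is the head of a fact of $X$, it posts while $t$ equals that head.
- Otherwise its item is a rule or a goal, and by closedness the name of the body is not full. Some ticket of the body is therefore refused, and the thread posts while $t$ equals that ticket.

**Part 2.** A violation of closedness involves $h$ facts and a rule or goal, hence $h+1$ items.

**Part 3.** For $1\le c\le d+1$, let *layer* $c$ consist of the rules or the goal of $D$ whose body has name $c$. A subset $S\subseteq D$ of at most $d$ items misses some layer $c$. Add to $S$ all facts on those names $\le c$ that occur in $S$. All full names are now at most $c$. An item of $S$ whose body has a full name thus lies in a layer below $c$. It is then a rule whose head has a name $\le c$, so the corresponding fact is present. The extended gadget is closed.

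Now let a state contain the items of a copy of $D$. If all tickets of a body are heads of facts, then $h$ rounds of `show` and `use` turn the clause into a fact. Doing this layer by layer eventually turns the goal into a fact with head 0, which executes `fail`. ∎

## C Proof of Lemma 7

In both parts the smaller gadget is a subset of $Y$. So it suffices to transform a witness in $Y$ into a witness in the smaller gadget. A witness contains at most $d$ items. Since $Y$ is locally extendable, any subset of these items is extendable and has a copy in $K$.

**Part 1.** Let $a\in X_\ell$. Keep the items of the witness that lie in $X_\ell$. Replace those to the left of $X_\ell$, together, by a copy in the left frame. Replace those to the right by a copy in the right frame. Different summands share no names, so this is an increasing renaming of the names in $a$ and the witness, and it fixes $a$. By the choice of $M$, the new tuple is again a witness.

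**Part 2.** If $a$ is $\iota$ or lies in the left frame, keep the items in the left frame and replace all others, together, by a copy in the right frame. If $a$ lies in the right frame, proceed symmetrically.

The argument applies to thread predicates and global predicates alike. ∎

## D Proof of Theorem 2

**Part 1.** Take the predicates of Section 3.1. Idle threads and threads with $i>0$ are not facts, so they contribute nothing to $F$ themselves. For an idle thread, $Q_0$ and $Q_1$ determine whether $F\subseteq\{1,\dots,t\}$ and whether $t\in F$. For a busy thread with $i>0$, the $Q_j$ determine which of $y,x+1,\dots,x+h$ lie in $F$. The arity-0 predicates supply the remaining atoms of (G1)–(G3). Goodness is thus a property of types. The initial type is good, and no type at $\mathtt{err}$ is good.

We claim that, in every reachable state of the closure, each thread is in the sink or has a good type. Consider a step from such a state. The move $\beta\to\beta'$ of the active thread is part of a realized quadruple, so $\beta'$ is good by Lemma 4. A passive thread that does not end in the sink moves along a realized quadruple $(\beta,\gamma,\beta',\gamma')$ with $\beta$ and $\gamma$ good. By Lemma 4, $\gamma'$ is good. This proves the claim.

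The closure is therefore safe, and so is the template, whose executions it contains. Lemma 4 also shows directly that all types in the reachable states of the existential abstraction are good.

**Part 2.** We first construct, for each $a\in D$, a closed gadget $D_a\ni a$ such that
$$a\text{ has the same type in }K+D_a+K\text{ as in }K+D+K.\tag{1}$$

For each thread predicate of positive arity that fails at $a$ in $K+D+K$, choose one witness. Let $W_a\subseteq D$ consist of $a$ and the items of $D$ that occur in these witnesses. The weight is at most $h$, so $|W_a|\le h+1$. There are two cases.

- *$|W_a|\le h$.* Put $D_a=W_a$, which is closed by Lemma 6(2). Every thread predicate that holds at $a$ in $K+D+K$ still holds, because $D_a\subseteq D$.
- *$|W_a|=h+1$.* The failing predicates then account for the entire weight, so *no* thread predicate of positive arity holds at $a$. Since $h+1\le d$, the gadget $W_a$ is extendable by Lemma 6(3). Let $D_a$ be a closed extension.

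In both cases the chosen witnesses are retained, so the failing predicates still fail. Predicates of arity 0 do not depend on the other items. Global predicates have, in both gadgets, the values that they have in $K+K$, by Lemma 7(2) applied to $\iota$. This proves (1).

Now put
$$U=K+D+\sum_{a\in D}D_a+K,$$
and let $V\subseteq U$ be obtained by omitting the summand $D$. As a sum of closed gadgets, $V$ is closed.

For $n\ge(d+1)(|U|+1)$, let $u$ be an $n$-thread state that represents $U$. Obtain $v$ from $u$ as follows: every thread that holds an item $a$ of the summand $D$ receives instead the copy of $a$ in the summand $D_a$. Then $v$ represents $V$. By Lemma 6, $v$ is reachable and $u$ is doomed.

By Lemma 7, every unchanged thread has the same type in $u$ and $v$. By Lemma 7 and (1), so does every changed thread. Hence $\alpha(u)=\alpha(v)$. ∎

## E Proof of Theorem 8

With $N$ threads, the program reaches $\mathtt{err}$. Suppose that the closure of $\tilde{\mathcal S}_k(b)$ does so too, with any number of threads. We show that $b\ge N$. This suffices, because the closure contains all executions of the template.

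Types record $s$ and $l$ exactly. Along the execution, all threads outside the sink therefore record the same value of $s$, passive threads outside the sink keep their $l$, and the active thread obeys the commands. Every step before the first `fail` increments $s$.

The first $N$ steps give each value $\ell\in\{1,\dots,N\}$ to exactly one thread, which we call *role* $\ell$. Role $\ell$ must execute the step from $s=N+\ell$, so it is not in the sink at that point or earlier.

Consider the steps from $s=N$, $s=N+1$ and $s=N+2$. Their active threads are roles 2, 1 and 2. Roles $3,\dots,N$ survive all three steps, and role 2 survives the middle one.

For $\ell,e\in\{1,2\}$, let $\tau_{\ell,e}$ be the type of role $\ell$ when $s=N+e$. Each of these four types is the source or target type of the *active* thread in one of the three steps. Define
$$w(\ell,e,j)=\ell+2e+4(j-1).$$
This is a bijection from $\{1,2\}^2\times\{1,\dots,k\}$ to $\{3,\dots,N\}$.

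Role $w(\ell,e,j)$ survives the step in which $\tau_{\ell,e}$ belongs to the active thread. Its quadruple in that step is therefore realized by a concrete step whose second thread has $l=w(\ell,e,j)$. That thread falsifies $Q_j$. Hence every $Q_j$ is false in every $\tau_{\ell,e}$.

Since role 2 survives the middle step, some step of $\mathcal S_k^b$ realizes
$$(\tau_{1,1},\ \tau_{2,1},\ \tau_{1,2},\ \tau_{2,2}).$$
In it, threads 1 and 2 have $l=1$ and $l=2$, and no thread changes its $l$. The $4k$ false predicates require a thread with $l=w$ for every $w\in\{3,\dots,N\}$. So $b\ge N$. ∎

## F Proof of Theorem 10

**Part 1.** A thread *covers* $z$ if it is busy and $x\le z<y$. Let $I$ be the conjunction of the following conditions.

- **(I1)** No thread is at $\mathtt{err}$, and every busy thread has $x<y\le t$.
- **(I2)** If `lost` is false, then $r=0$ and no busy thread's $x$ is covered by another thread.
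- **(I3)** If `lost` is true, then some $z$ with $r\le z<t$ is not covered.

The initial state satisfies $I$, and each command preserves it:

- `send` adds a segment that starts at the old $t$. It is disjoint from all other segments and misses the $z$ of (I3).
- `drop` uncovers the left endpoint of the dropped segment, by (I2). This point lies in $[0,t)$.
- `ack` moves $r$ across a covered interval, and therefore not past $z$.
- `fail` is disabled by (I3).

We use the arity-0 predicates
$$\mathtt{lost},\qquad r=0,\qquad r<t,\qquad x<y\le t,\qquad x\le r<y,\qquad r\le y<t.$$
The inter-thread predicate says that the other thread does not cover this thread's $x$ if `lost` is false, and does not cover this thread's $y$ if `lost` is true.

The vector $\alpha(v)$ clearly determines (I1) and (I2). For (I3), consider the least uncovered $z\ge r$. It is either $r$ or the right endpoint of a segment. So the conclusion of (I3) holds exactly if

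- $r<t$ and no thread covers $r$, or
- some busy thread has $r\le y<t$ and no other thread covers its $y$.

When `lost` is true, $\alpha(v)$ determines both alternatives. Thus $I$ is a union of $\alpha$-classes. By induction, every concrete state whose image is reachable in $\hat{\mathcal A}^n$ satisfies $I$, and $\hat{\mathcal A}^n$ is safe.

**Part 2.** Let $d\ge1$ bound all arities. By Ramsey's theorem, applied as in Section 3.2, there is an infinite set $M$ of positive integers with the following property. On arguments whose numbers lie in $M\cup\{0\}$, each predicate depends only on `lost`, the locations, and the order relations among these numbers and 0.

Put $L=4d+1$ and $m=2L+\rho+2$, and let $n\ge2m$. Take $c_0=0$ and $c_1<\dots<c_n$ in $M$. We define three states, each with $t=c_n$ and $r=0$.

- In $v$, thread $a$ holds $[c_{a-1},c_a)$ and `lost` is false. This state is reachable.
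- The state $v'$ arises from $v$ when thread $m$ executes `drop`.
- The state $u$ equals $v'$, except that thread $m+1$ holds $[c_{m-1},c_{m+1})$.

The segments of $u$ tile $[0,t)$. A sequence of `ack` steps therefore brings $r$ to $t$, so $u$ is doomed. A covering template reaches $\alpha(v)$, and it reaches an error from $\alpha(u)$. It remains to show that it allows the step $\alpha(v)\to\alpha(u)$.

*Patterns.* The *sides* of a busy thread are the intervals $[0,x]$ and $[y,t]$. An idle thread has the single side $[0,t]$. Given $q\le d$ segments $[x_1,y_1),\dots,[x_q,y_q)$ of the state inside a side $[\lambda,\mu]$, listed from left to right, their *pattern* is the word of length $q+1$ over $\{=,<\}$ that records the comparisons
$$(\lambda,x_1),\ (y_1,x_2),\ \dots,\ (y_q,\mu).$$
For $q=0$ it compares $\lambda$ with $\mu$.

Patterns determine all order relations in a tuple of threads. So, once `lost` and the number of idle threads are fixed, the thread predicates at a thread depend only on its location and on the sets of patterns that occur on its sides. Likewise, the global predicates depend only on the patterns of $[0,t]$.

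*Long sides.* Call a side *long* if an initial part of it is tiled by $2d$ segments, a final part is tiled by $2d$ segments, and at least one further segment lies between these two groups. We claim that the patterns of a long side are exactly the words of length at most $d+1$ that contain a $<$.

A word without $<$ would describe a tiling of the side by at most $d$ segments. This is impossible, since the side contains more than $d$ disjoint segments. Given any other word, cut it at one occurrence of $<$. Realize the prefix in the first group from left to right, skipping one segment for each $<$. Realize the suffix in the last group from right to left in the same way. Each part uses at most $2d$ positions. This proves the claim, so all long sides have the same patterns.

*Types.* Call thread $a$ *inner* if $L+2\le a\le n-L-1$, and *far* if $|a-m|>L$.

Both sides of an inner thread $a\ne m$ are long in $v$ and in $u$. Hence all these threads have a common type $\gamma$ in $v$ and a common type $\gamma'$ in $u$.

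The interval $[0,t]$ is long in both $v'$ and $u$. For a far thread, the side that contains the dropped segment is long in both states, and the other side is unchanged. Hence
$$\alpha(v')_a=\alpha(u)_a\qquad\text{for }a=m\text{ and for all far }a.$$

*The spurious step.* By the choice of $m$ and $n$, every thread that is not far is inner, and at least $\rho$ threads are both far and inner.

Take any distinct $p_1,\dots,p_\rho\ne m$. Replace those that are not far by distinct far inner threads that are not already in the list. A replaced thread has the type pair $(\gamma,\gamma')$ in $\alpha(v)\to\alpha(u)$, and its replacement has the same pair in $\alpha(v)\to\alpha(v')$. Thread $m$ and the far threads have the same pairs in both steps.

The tuple that $\alpha(v)\to\alpha(u)$ requires for the original list thus equals the tuple that $\alpha(v)\to\alpha(v')$ requires for the new list. The template allows the latter step with active thread $m$, so this tuple lies in $T$. Hence the template allows $\alpha(v)\to\alpha(u)$. ∎

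## G The Closure Need Not Preserve Safety

This example explains why Section 2.2 treats the template and its closure separately. Take shared bits $c,g$ and a local bit $l$, all initially 0, with the commands

```
set:   c = 0                ->  l := 1;  g := 1
fail:  l = 0, g = 1, c = 1  ->  pc := err
```

Use the predicates $g=1$, $l=1$ and $l>c$.

In the template, $g=1$ becomes true only when some thread executes `set`. From then on, that thread has $l=1$ and $l>c$. It cannot execute `fail` itself. It also blocks `fail` for all other threads, since $l>c$ is incompatible with $c=1$. So the template is safe for all thread counts.

In the closure, a second thread executes `fail` and sends the first to the sink. So the closure is unsafe with two threads. ∎
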